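# Attainable risk improvements for ordered variances of two scale mixtures of normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study componentwise estimation of two ordered variances in a scale mixture of normal distributions, under squared error and entropy loss. For every mixing distribution and all sample sizes, we construct estimators that dominate the truncated estimators of Bajpai and Patra. We also embed their class of improved estimators in a larger one, described by a necessary and sufficient condition. For non-degenerate mixing with a mild moment condition, we find the exact large-sample ceiling on the improvement over the best affine equivariant estimator (BAEE) at every variance ratio. The new estimators attain it. For the multivariate $t$ distribution, this ceiling is the only constraint on the attainable improvements.

## 1 Introduction

Prior knowledge often orders two variances. For example, a production line should be no more variable after maintenance than before it. Such knowledge usually allows the standard estimator to be improved, and one would like to know by how much.

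The usual constructions go back to Stein (1964), Brewster and Zidek (1974) and Kubokawa (1994). Garg and Misra (2023) treated two ordered parameters in general bivariate models, and Mondal and Patra (2024) treated two normal populations. For scale mixtures, Petropoulos and Kourouklis (2005), Maruyama and Strawderman (2013) and Kourouklis (2026) improved the estimator of a single scale. Petropoulos (2017) considered two ordered Lomax scales. Rukhin (1992) related the asymptotic risk of normal variance estimators to the problem of a positive normal mean. In that problem, Shao and Strawderman (1996) improved on the truncated estimator.

We work in the model of Bajpai and Patra (2026). Given a mixing variable $\tau>0$ with known distribution $\Pi$, the statistics
$$X_1\sim N_p(\theta_1,\tfrac{\sigma_1^2}{\tau}I),\quad S_1\sim\tfrac{\sigma_1^2}{\tau}\chi^2_{m_1},\quad X_2\sim N_q(\theta_2,\tfrac{\sigma_2^2}{\tau}I),\quad S_2\sim\tfrac{\sigma_2^2}{\tau}\chi^2_{m_2}$$
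are independent, and $\sigma_1\le\sigma_2$. The loss in estimating $\sigma_i^2$ is $L(\delta/\sigma_i^2)$. An index $\beta$ distinguishes the two losses:
$$\text{squared error }(\beta=1):\ L(t)=(t-1)^2,\qquad \text{entropy }(\beta=0):\ L(t)=t-\ln t-1 .$$
In both cases $tL'(t)=(1+\beta)t^\beta(t-1)$. Assume $EL(1/\tau)<\infty$, and put
$$\tau_0=E\tau^{-\beta}/E\tau^{-\beta-1},\qquad \zeta=\tau_0/\tau,\qquad c=E\zeta^\beta=E\zeta^{\beta+1}\le 1 .$$
Minimizing the risk over multiples of $S_i$ gives the following known fact.

**Lemma 1.1.** *The BAEE of $\sigma_i^2$ is $\delta_{0i}=\tau_0S_i/(m_i+2\beta)$.*

Write $RD(\delta)=R(\delta_{0i})-R(\delta)$ for the risk difference. We call $\delta$ *improved* if $RD(\delta)\ge0$ at every parameter point. Bajpai and Patra (Corollaries 2.3 and 3.3) showed that
$$\delta_{11}=\min\Big\{\delta_{01},\frac{\tau_0(S_1+S_2)}{m_1+m_2+2\beta}\Big\},\qquad \delta_{21}=\max\Big\{\delta_{02},\frac{\tau_0(S_1+S_2)}{m_1+m_2+2\beta}\Big\}$$
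are improved. Their Theorems 2.7, 2.8, 3.7 and 3.8 give sufficient conditions for $\phi(S_2/S_1)S_i$ to be improved.

To describe our results, let
$$j=3-i,\quad z=\ln\sigma_j^2,\quad \ell=\ln(\sigma_2^2/\sigma_1^2),\quad m=\min(m_1,m_2),\quad J=E[\zeta L'(\zeta)\ln\zeta].$$

1. We construct an estimator with strictly smaller risk than $\delta_{i1}$ at every parameter point (Theorems 2.3 and 3.1).
2. We obtain a larger class of improved estimators, which may use both sample means, from a necessary and sufficient condition (Theorems 2.4 and 3.2).
3. For non-degenerate $\Pi$, an improvement of size $\gamma(z,\ell)/m_i$, valid for all values of the means, is asymptotically possible only if
$$\int_{-\infty}^\infty\gamma(z,\ell)\,dz\le \frac{4J}{\ell}\qquad\text{for every }\ell>0. \tag{1.1}$$
Our estimators give equality. Under a Fourier condition, which the multivariate $t$ satisfies, (1.1) is also sufficient for compactly supported $\gamma$ (Theorem 4.4).
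4. Integrated over a wide rectangle adjoining $\ell=0$, the largest improvement is $(2J+o(1))\ln m/m_i$, and our estimators attain it. On a fixed rectangle, every improved estimator $\phi(S_2/S_1)S_i$ falls short by a factor of order at least $\sqrt m\ln m$ (Theorem 4.5).

The extra gain comes from information about $\tau$, which the ratio $S_2/S_1$ does not carry.

Sections 2 and 3 contain the finite-sample results for $\sigma_1^2$ and $\sigma_2^2$. Section 4 determines the attainable improvements, and Section 5 treats the multivariate $t$ distribution.

## 2 Estimation of $\sigma_1^2$

The theorems of this section concern $i=1$. We keep $i$ free in the preliminary calculations, since Section 3 uses them too. Put $\varepsilon=(-1)^i$, $a=a_i=m_i/2+\beta$, $a_j=m_j/2$, and
$$V_1=\frac{\tau S_1}{\sigma_1^2},\quad V_2=\frac{\tau S_2}{\sigma_2^2},\quad W=\frac{V_i}{2a},\quad Y=\ln\frac{a_1S_2}{a_2S_1},\quad b=EW^\beta=EW^{\beta+1}\le 1.$$
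Then $\delta_{0i}/\sigma_i^2=\zeta W$, and $(V_1,V_2,Y)$ is independent of $\tau$.

Under $\tilde E[\,\cdot\,]=E[W^\beta\,\cdot\,]/b$, the variables $V_1,V_2$ are independent chi-squares with $2a_1,2a_2$ degrees of freedom. Hence $Y$ has density $f_\ell(x)=f(x-\ell)$, where $f$ is the density of the logarithm of an $F_{2a_2,2a_1}$ variable. Let $F$ be the distribution function of $f$, and let $B(x)=a_2e^x/(a_1+a_2e^x)$. Direct calculation gives
$$\frac{f'}{f}=a_2-(a_1+a_2)B,\qquad \lambda:=\frac{f_\ell}{f}=e^{-a_2\ell}\{1-(1-e^{-\ell})B\}^{-a_1-a_2}. \tag{2.1}$$

We consider positive multipliers $h$ with $EL(h(Y)W)<\infty$ for all $\ell\ge0$. Write
$$D_h=L(W)-L(h(Y)W),\qquad u=\varepsilon(h^{\beta+1}-1),\qquad L(h)=\Lambda(u).$$
Then $\Lambda'=\varepsilon(1-1/h)$ and $\Lambda''=h^{-\beta-2}/(1+\beta)$. Both losses satisfy
$$L(t)-L(ht)=t^\beta\{(t-1)(1-h^{\beta+1})-L(h)\}. \tag{2.2}$$
Consequently
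$$L(\zeta W)-L(h(Y)\zeta W)=\zeta^\beta D_h-\varepsilon\zeta^\beta(\zeta-1)W^{\beta+1}u(Y). \tag{2.3}$$
In particular, $RD(h(Y)\delta_{0i})=cED_h$.

**Lemma 2.1.** *Let $0\le k\le1$ and $f_{[k]}(x)=f_\ell(x)\tilde E[k(V_j)\mid Y=x]$. Then*
$$E[k(V_j)D_h]=b\int\{a^{-1}uf_{[k]}'-\Lambda(u)f_{[k]}\}\,dx .$$

**Proof:** Under $\tilde E$, the density of $\ln W$ is proportional to $\exp\{a(y-e^y)\}$. Given $V_j$, we have $Y=\varepsilon\ln W+\text{constant}$. So the conditional density of $Y$ has logarithmic derivative $-\varepsilon a(W-1)$. Insert this in (2.2) and integrate over $V_j$. ∎

Let $T=c_0+c_1\|X_1\|^2+c_2\|X_2\|^2$, with nonnegative constants that are not all zero. Let $w:\mathbb R\to[0,1]$ be nondecreasing. Define
$$Z=\ln\frac{\tau_0S_j}{m_jT},\qquad Q=\begin{cases}w(Z),&i=1,\\ 1-w(Z),&i=2,\end{cases}\qquad \delta_{h,w}=\{1+Q(h(Y)-1)\}\delta_{0i}.$$
Put $\bar w_\tau(v)=E[w(Z)\mid\tau,V_j=v]$ and $k_\tau(v)=E[Q\mid\tau,V_j=v]$.

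The next lemma adapts the covariance argument of Maruyama and Strawderman (2013, Theorem 3.1). They need only the sign of the covariance term. Here that term supplies the main gain.

**Lemma 2.2.** *If $u\ge0$, then $RD(\delta_{h,w})\ge E[\zeta^\beta k_\tau(V_j)D_h]+\Gamma$, where*
$$\begin{aligned}\Gamma&=E[\zeta^\beta(\zeta-1)W^{\beta+1}u(Y)w(Z)]\\&=E\big[\zeta^\beta|\zeta-1|\,W^{\beta+1}u(Y)\,|\bar w_\tau(V_j)-\bar w_{\tau_0}(V_j)|\big]\ge0 .\end{aligned} \tag{2.4}$$

**Proof:** By convexity of $L$, the loss difference is at least $Q$ times (2.3). Since $E\zeta^\beta(\zeta-1)=0$, this gives the inequality with the first form of $\Gamma$.

Given $\tau$, the variable $\tau T$ is a nonnegative combination of $\tau$ and two independent chi-squares with noncentralities proportional to $\tau$. It is therefore stochastically nondecreasing in $\tau$. As $S_j/T=\sigma_j^2V_j/(\tau T)$, the function $\bar w_\tau(v)$ is nondecreasing in $v$ and nonincreasing in $\tau$. Subtracting $\bar w_{\tau_0}(V_j)$ from $w(Z)$ leaves $\Gamma$ unchanged and gives the second form. ∎

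To make $\Gamma$ large, $h$ should approach 1 slowly. For $x_*\in\mathbb R$ and $0<g_*<1$, take
$$h=1+\varepsilon g,\qquad g(x)=\Big\{\frac1{g_*}+\frac{a(x-x_*)}{2(1-g_*)}\Big\}^{-1},\qquad x>x_*. \tag{2.5}$$
For both losses and both signs,
$$L(h)\le\frac{(1+\beta)h^\beta g^2}{2(1-g_*)}=-\frac{u'}a .$$
Integration by parts now gives
$$\int_{x_*}^\infty\{a^{-1}uf'_{[k]}-\Lambda(u)f_{[k]}\}\,dx\ge-a^{-1}u(x_*+)f_{[k]}(x_*). \tag{2.6}$$

We shall attach this tail to $\delta_{i1}=h_S(Y)\delta_{0i}$. By (2.1), $1/h_S=1-\varepsilon f'/(af)$ for $x\le0$, while $h_S=1$ for $x>0$. The corresponding $u_S$ is nonnegative. With $f^\circ(x)=f(\min(x,0))/f(0)$, we have
$$\Lambda'(u_S)=a^{-1}(\ln f^\circ)'. \tag{2.7}$$
Since $f_\ell'/f_\ell\ge f'/f$ and $u\Lambda'(u)\ge\Lambda(u)$, Lemma 2.1 confirms that $RD(\delta_{i1})\ge0$.

The boundary term in (2.6) will be offset by a small oscillating perturbation at the corner of $h_S$. The idea of such a perturbation is due to Shao and Strawderman (1996). For small $d>0$, define $x_{-1},x_0=0,x_1,x_2,x_3$ by $B(x_n)=B(0)+nd$, and put
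$$\Theta_n=f(0)/f(x_n),\qquad \omega=3-6\Theta_1+4\Theta_2-\Theta_3 .$$
As $f$ has a non-degenerate maximum at 0, $\Theta_n=1+C_0n^2d^2+O(d^3)$ with $C_0>0$. Thus $\omega=C_0d^2+O(d^3)$. Fix $d$ so that $\omega>0$.

Let $v$ take the values
$$-1,\qquad 3,\qquad 3-6\Theta_1,\qquad 3-6\Theta_1+4\Theta_2$$
on the four successive intervals $(x_n,x_{n+1}]$, and let it vanish elsewhere. Let $h_t$ be the multiplier corresponding to $u_t=u_S+tv/f^\circ$. The remainder
$$r_t=\Lambda(u_t)-\Lambda(u_S)-(u_t-u_S)\Lambda'(u_S)$$
is nonnegative, is supported in $[x_{-1},x_3]$, and is uniformly $O(t^2)$. We can therefore fix $0<t<8/\omega$ so that $1+\varepsilon u_t$ is bounded away from zero and
$$\int r_tf\,dx\le\frac{t\omega f(x_3)}{2a}. \tag{2.8}$$
With $g$ as in (2.5) for $(x_*,g_*)=(x_3,t\omega/8)$, define
$$\hat\delta_i=\begin{cases}h_t(Y)\,\delta_{0i},&Y\le x_3,\\ \{1+\varepsilon Qg(Y)\}\,\delta_{0i},&Y>x_3.\end{cases} \tag{2.9}$$

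**Theorem 2.3.** *Under either loss, and for all $m_1,m_2,\Pi,T$ and $w$, the estimator $\hat\delta_1$ has strictly smaller risk than $\delta_{11}$ at every parameter point. More precisely, for $i=1$,*
$$RD(\hat\delta_i)\ge RD(\delta_{i1})+\frac{cb\,t\omega}{8a}f_\ell(x_3)+\Gamma, \tag{2.10}$$
*where $\Gamma$ is (2.4) for the multiplier (2.5), extended by 1 to $x\le x_3$.*

**Proof:** By Lemma 2.1 and (2.7),
$$\frac{RD(h_t(Y)\delta_{0i})-RD(\delta_{i1})}{cb}=\frac ta\int v\Big(\frac{f_\ell}{f^\circ}\Big)'dx-\int r_tf_\ell\,dx .$$
Write $\lambda_n=\lambda(x_n)$. The first integral equals
$$f(0)(\lambda_{-1}-4\lambda_0+6\lambda_1-4\lambda_2+\lambda_3)+\omega f_\ell(x_3).$$
By (2.1), every derivative of $\lambda$ with respect to $B$ is nonnegative. So the fourth difference is nonnegative, and
$$\int r_tf_\ell\le\lambda_3\int r_tf\le \frac{t\omega f_\ell(x_3)}{2a}.$$
The change on $\{Y\le x_3\}$ thus lowers the risk by at least $cb\,t\omega f_\ell(x_3)/(2a)$.

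On $\{Y>x_3\}$ we have $\delta_{i1}=\delta_{0i}$. Apply Lemmas 2.1 and 2.2 and (2.6), using $u(x_3+)\le3g_*$ and $f_{[k]}\le f_\ell$. The contribution of this event to $RD$ is at least $\Gamma-3cb\,t\omega f_\ell(x_3)/(8a)$. Adding the two contributions proves (2.10). ∎

### 2.1 A class of improved estimators

Let $E_0$ denote expectation at $\ell=0$. Condition (ii) below involves only two central chi-squares. It requires neither monotonicity nor smoothness of $h$.

**Theorem 2.4.** *Let $i=1$ and $0<h\le1$. Under either loss, the following are equivalent.*

*(i) The estimator $\delta_{h,w}$ is improved for every $\Pi$, $T$ and $w$.*

*(ii) $E_0[D_h;V_2>y]\ge0$ for every $y>0$.*

*When they hold, $RD(\delta_{h,w})\ge\Gamma$.*

**Proof:** Take $\tau\equiv1$, $T=1$, $\sigma_1=\sigma_2=1$ and $w$ the indicator of a half-line. Then $RD(\delta_{h,w})$ is the expectation in (ii). So (i) implies (ii).

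Conversely, fix $\tau$ and $\ell$. Changing variable from $V_2$ to $e^\ell V_2$ gives $E[k_\tau(V_2)D_h]=E_0[k^*(V_2)D_h]$, where
$$k^*(v)=k_\tau(e^{-\ell}v)\,e^{-m_2\ell/2}\exp\{(1-e^{-\ell})v/2\}.$$
This function is nonnegative and nondecreasing, hence a mixture of indicators of upper half-lines. By (ii) and Fubini's theorem, the expectation is nonnegative. Lemma 2.2 completes the proof. ∎

Put $h_{BZ}(x)=E_0[W^\beta;Y\le x]/E_0[W^{\beta+1};Y\le x]$. In our notation, Theorems 2.7 and 2.8 of Bajpai and Patra assume that $h$ is nondecreasing, $h(\infty)=1$ and $h\ge h_{BZ}$. They correspond to $w\equiv1$ in the next result.

**Corollary 2.5.** *Every such $h$ satisfies condition (ii) of Theorem 2.4.*

**Proof:** We have $h\ge h_{BZ}\ge a_1/(a_1+a_2)$. As in Kubokawa (1994), write
$$D_h=(1+\beta)\int_0^1\rho^{\beta-1}W^\beta(\rho W-1)\,1\{h(Y)<\rho\}\,d\rho .$$
Up to a null set, $\{h(Y)<\rho\}$ is empty or equals $\{Y<x\}$ for some $x$ with $\rho\ge h_{BZ}(x)$. Hence $E_0[W^\beta(\rho W-1);Y<x]\ge0$. The factor $\rho W-1$ changes sign from negative to positive, and $\Pr(V_2>y\mid W,Y<x)$ is nondecreasing in $W$. Inserting this probability therefore preserves the inequality. ∎

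The class also contains a closed-form estimator with the tail (2.5). Let $g_0=f(0)/\{f(0)+aF(0)\}$, and define
$$\delta_i^*=\{1+\varepsilon Qg(Y)\}\delta_{0i},\qquad g(x)=\begin{cases}g_0,&x\le0,\\[2pt] \Big(\dfrac2{g_0}+\dfrac{ax}{2-g_0}\Big)^{-1},&x>0.\end{cases} \tag{2.11}$$

**Corollary 2.6.** *The estimator $\delta_1^*$ is improved, with $RD(\delta_1^*)\ge\Gamma$.*

**Proof:** Let $\ell=0$ and $k=1_{(y,\infty)}$. Under $\tilde E$, the sum $V_1+V_2$ is independent of $Y$, and $V_2=(V_1+V_2)B(Y)$. So $f_{[k]}/f$ is nondecreasing, which gives
$$\int_{-\infty}^0f_{[k]}\le f_{[k]}(0)\frac{F(0)}{f(0)}=f_{[k]}(0)\frac{1-g_0}{ag_0}.$$
Apply Lemma 2.1 and (2.6) with $(x_*,g_*)=(0,g_0/2)$. Condition (ii) follows provided
$$\frac{g_0}{1-g_0}\{u(0)-u(0+)\}\ge L(1+\varepsilon g_0).$$
The left side equals $g_0^2/\{2(1-g_0)\}$ if $\beta=0$, and is at least $g_0^2$ if $\beta=1$. The inequality therefore holds for either sign $\varepsilon$. ∎

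## 3 Estimation of $\sigma_2^2$

Now $i=2$, $\varepsilon=1$ and $Q=1-w(Z)$. For $x\le0$, the truncated multiplier is $h_S(x)=(a_2+a_1e^{-x})/(a_1+a_2)$.

**Theorem 3.1.** *Under either loss, and for all $m_1,m_2,\Pi,T$ and $w$, the estimator $\hat\delta_2$ in (2.9) satisfies (2.10). It therefore has strictly smaller risk than $\delta_{21}$ at every parameter point.*

**Proof:** The product $h_S(Y)W$ lies between $W$ and a constant multiple of $V_1+V_2$. Hence $h_S$ and $h_t$ have finite risk. The proof of Theorem 2.3 was written for general $i$ and now applies. ∎

### 3.1 A class of improved estimators

**Theorem 3.2.** *Let $i=2$ and $h\ge1$. Under either loss, $\delta_{h,w}$ is improved for every $\Pi$, $T$ and $w$ if and only if*
$$E_0[D_h;V_1<y]\ge0\quad\text{for every }y>0. \tag{3.1}$$
*In that case $RD(\delta_{h,w})\ge\Gamma$.*

**Proof:** Necessity follows by taking an indicator for $w$, as before. For sufficiency, change variable from $V_1$ to $e^{-\ell}V_1$. The resulting weight
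$$k_\tau(e^\ell v)\,e^{m_1\ell/2}\exp\{-(e^\ell-1)v/2\}$$
is nonnegative and nonincreasing. It is a mixture of indicators of lower half-lines, so (3.1) and Lemma 2.2 apply. ∎

Theorems 3.7 and 3.8 of Bajpai and Patra assume that $h$ is nonincreasing, $h(\infty)=1$ and $h\le h_{BZ}$.

**Corollary 3.3.** *Every such $h$ satisfies (3.1). So does $h=1+g$ with $g$ as in (2.11), and hence $RD(\delta_2^*)\ge\Gamma$.*

**Proof:** In the first case the risk is finite, because $h_{BZ}(x)=O(1+e^{-x})$. Write
$$D_h=(1+\beta)\int_1^\infty\rho^{\beta-1}W^\beta(1-\rho W)\,1\{h(Y)>\rho\}\,d\rho.$$
A nonempty level set is $\{Y<x\}$ with $\rho\le h_{BZ}(x)$, up to a null set. So $E_0[W^\beta(1-\rho W);Y<x]\ge0$. Inserting $\Pr(V_1<y\mid W,Y<x)$, which is nonincreasing in $W$, preserves this inequality.

In the second case take $k=1_{(0,y)}$. Since $V_1=(V_1+V_2)(1-B(Y))$, the ratio $f_{[k]}/f$ is again nondecreasing. The proof of Corollary 2.6 applies. ∎

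**Remark 3.1.** Corollary 3.6 of Bajpai and Patra also proposes estimators involving $X_2$. On an event with probability bounded away from zero, these grow like $\|X_2\|^2$. Their risk tends to infinity with $\|\theta_2\|$, so they are not improved. Theorems 3.1 and 3.2 give valid ways to use the means.

## 4 The attainable risk improvements

In this section $\Pi$ is non-degenerate and
$$E[(\zeta^\beta+\zeta^{\beta+1})\ln^2\zeta]<\infty, \tag{4.1}$$
so that $0<J<\infty$. The dimensions $p,q$ are fixed and $m\to\infty$, with no condition on $m_1/m_2$. Constants $C$ do not depend on the sample sizes or the parameters.

Put $s=(1/a_1+1/a_2)^{1/2}$. Then $s\asymp m^{-1/2}$, and $m_is\ge\sqrt m$ for $m\ge2$. Define
$$\mathcal Kw(z)=E[\zeta L'(\zeta)\,w(z+\ln\zeta)],\qquad w_*(z)=\frac1{1+e^{-z}},\qquad\kappa=\mathcal Kw_* .$$
Since $E\zeta L'(\zeta)=0$,
$$\kappa(z)=(1+\beta)E\big[\zeta^\beta|\zeta-1|\,|w_*(z+\ln\zeta)-w_*(z)|\big]>0,\qquad\int\kappa=J. \tag{4.2}$$

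We take $w=w_*$ in $\delta_i^*$ and $\hat\delta_i$, and make one of two choices for $T$.

* **(T1)** $T=1$. The estimators then depend only on $S_1,S_2$. Put $T_\infty=1$.
* **(T2)** $T=\|X_1\|^2/n_1+\|X_2\|^2/n_2$, where $n_1,n_2\to\infty$. Here $\theta_1=\sqrt{n_1}\mu_1$ and $\theta_2=\sqrt{n_2}\mu_2$, with $(\mu_1,\mu_2)\ne0$ fixed and unknown. The estimators are then scale equivariant. Put $T_\infty=\|\mu_1\|^2+\|\mu_2\|^2$.

By Stirling's formula and (2.1), $sf(sx)$ tends locally uniformly to the standard normal density. Hence $g_0\asymp1/(as)\to0$.

For $\hat\delta_i$ we take $d=sB(0)(1-B(0))/4$ and $t=10^{-4}/(as)$. These values are valid for large $m$. Indeed $x_n/s\to n/4$, so
$$\omega\to3-6e^{1/32}+4e^{4/32}-e^{9/32}>0.017,\qquad \lim sf(x_3)>0.3 .$$
On $[x_{-1},x_3]$, both $h_S$ and $h_t$ tend uniformly to 1, and eventually $|v/f^\circ|\le4$. Thus $r_t\le16t^2$, and (2.8) follows.

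**Lemma 4.1.** *Let $z\to z_0$, let $\ell$ stay bounded, and let $\ell/s\to\infty$. For $\delta=\delta_i^*$ or $\hat\delta_i$,*
$$\liminf m_i\ell\,RD(\delta)\ge4\kappa(z_0-\ln T_\infty).$$

**Proof:** Both estimators satisfy $RD\ge\Gamma$. Both have the tail (2.5), with $x_*=O(s)$ and $g_*\asymp1/(as)$. In probability $W\to1$ and $Y/\ell\to1$, so $m_i\ell\,u(Y)\to4(1+\beta)$. For each $\tau$, also $\bar w_\tau(V_j)\to w_*(z_0+\ln\zeta-\ln T_\infty)$ in probability. Apply Fatou's lemma to the second form of (2.4), and use (4.2). ∎

For the upper bounds we need an inequality of van Trees type that allows an arbitrary mixing law. Bounding a risk saving by the Fisher information of a prior is in the spirit of Bickel (1983).

Consider one or two observations $U_n=e^{y_n}\chi^2_{N_n}/\tau$, where the chi-squares and $\tau$ are independent. The target is $e^{y_i}$. Let $A=N_i/2+\beta>2$ and $\delta^o=\tau_0U_i/(2A)$. Let $\pi(y)\ge0$ be nonzero, integrable, bounded and $C^1$ with bounded gradient. With $\mathbf 1$ the vector of ones, put
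$$\pi_k(y)=c^{-1}E[\zeta^{\beta+k}\pi(y-\mathbf 1\ln\zeta)]\quad(k=0,1),\qquad \Delta=\pi_0-\pi_1+A^{-1}\frac{\partial\pi_1}{\partial y_i}.$$

**Lemma 4.2.** *For every estimator $\delta(U)$, with the convention $0/0=0$,*
$$\int\pi\{R(\delta^o)-R(\delta)\}\,dy\le\frac{(1+\beta)cA^2}{2(A-1)(A-2)}\int\Big(\frac{\Delta^2}{\pi_1}+\frac{|\Delta|^3}{\pi_1^2}\Big)dy .$$

**Proof:** Let $\mathbf W$ be the vector of chi-squares divided by $2A$, and let $W$ be its $i$th component. Define $b$ and $\tilde E$ from $W$ as before, so that $AW$ is Gamma$(A)$ under $\tilde E$. We observe $x=y+\mathbf 1\ln\zeta+\ln\mathbf W$. Write $\delta=h(x)\delta^o$. By (2.2), the left side equals
$$cb\int\{(M_1-M_0)(1-h^{\beta+1})-M_0L(h)\}\,dx,$$
where $M_0(x)=\tilde E\pi_0(x-\ln\mathbf W)$ and $M_1(x)=\tilde E[W\pi_1(x-\ln\mathbf W)]$.

The integrand is largest at $h=M_0/M_1=:1+\rho$. Its maximum is $M_1\rho^2$ if $\beta=1$, and $M_1\{(1+\rho)\ln(1+\rho)-\rho\}$ if $\beta=0$. Both are at most $(1+\beta)M_1(\rho^2+|\rho|^3)/2$.

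The gamma identity $\tilde E[W\psi(\ln W)]=\tilde E[(\psi+\psi'/A)(\ln W)]$ gives $M_0-M_1=\tilde E\Delta(x-\ln\mathbf W)$. By Hölder's inequality, for $n=2,3$,
$$\int M_1|\rho|^n\,dx\le\tilde EW^{1-n}\int|\Delta|^n\pi_1^{1-n}\,dy .$$
Finally $b\le1$ and $\tilde EW^{-1}\le\tilde EW^{-2}=A^2/\{(A-1)(A-2)\}$. ∎

Let $\underline{RD}(\delta)=\inf_{\theta_1,\theta_2}RD(\delta)$. This is the improvement guaranteed whatever the means are.

**Lemma 4.3.** *Let $\vartheta>1$ and $\alpha>0$. There are $\eta_0,C>0$ such that the following hold for all large $m$, all improved $\delta$ and all fixed $\theta_1,\theta_2$.*

*(i) If $1\le K\le\eta_0m_ir$, then $m_i\int_{-K}^K\int_r^{\vartheta r}RD\,d\ell\,dz\le4J\ln\vartheta+\alpha+Cr^2$.*

*(ii) The same inequality holds for $\underline{RD}$, without the term $Cr^2$.*

*(iii) If $K\le m_is$, then $\int_{-K}^KRD\,dz\le C/(m_is)$ for every $\ell\ge0$.*

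**Proof:** *The prior.* Put $J_0=J/\{(1+\beta)c\}$ and $\partial=J_0\partial_x+\varepsilon\partial_y$. The variable $y_0=y-\varepsilon x/J_0$ satisfies $\partial y_0=0$. Take $\varphi,G\in C_c^1(0,\infty)$ with $\varphi=1$ on $[1,\vartheta]$ and $G(1)=1$. Then $\Phi(x,y)=\varphi(y_0)G(y/y_0)$ has compact support in $\{y>0\}$, and
$$\iint(\partial\Phi)^2\,dx\,dy=J_0\int\frac{\varphi(y_0)^2}{y_0}\,dy_0\int G'^2 .$$
The last two integrals can be made arbitrarily close to $\ln\vartheta$ and 1. For the second, let $G$ rise almost linearly on $[0,1]$ and then fall slowly.

Let $\chi(x)=1/(1+x^2)$. Choose $0\le\psi\in C_c^1(0,\infty)$ with $\psi(y)\ge1$ on the support of $\Phi$. Set $P=\Phi^2+\alpha_1\chi(x)\psi(y)^4$, with $\alpha_1>0$. By the Cauchy–Schwarz inequality, $\mathcal E(P)=\iint(\partial P)^2/P$ is subadditive in $P$. We can therefore fix $\varphi,G,\alpha_1$ so that
$$(1+\beta)c\,\mathcal E(P)<4J\ln\vartheta+\alpha/2 .$$
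For small $\eta_0$ we have $P\ge1$ on $[-2\eta_0,2\eta_0]\times[1,\vartheta]$. Moreover,
$$P\asymp\chi\psi^4,\qquad|P_y|\le C\chi\psi^3,\qquad \chi(x-\rho)\le2(1+\rho^2)\chi(x),$$
$$|P(x-\rho,y)-P(x,y)|\le C(|\rho|+\rho^2)\chi(x)\psi(y)^4 .$$

Apply Lemma 4.2 with two observations, $N_i\ge m_i$, and
$$\pi(z,\ell)=P(\eta z,\ell/r),\qquad \eta=1/(Ar)\le2\eta_0.$$
This prior is supported in $\{\ell>0\}$ and is at least 1 on the rectangle in (i). A shift along $\mathbf 1$ changes only $z$, and $\partial/\partial y_i=\varepsilon\,\partial/\partial\ell$.

By (4.1) and the bounds above, $\pi_1\ge\chi\psi^4/C$ and $|\Delta|\le C\eta\chi\psi^3$ in the variables $(x,y)=(\eta z,\ell/r)$. As $\eta\to0$, we have $\pi_1\to P$ and $\Delta/\eta\to\partial P$ pointwise. Since $dz\,d\ell=(r/\eta)\,dx\,dy$, dominated convergence shows that the integral on the right of Lemma 4.2 is $(\mathcal E(P)+o(1))/A$. Hence, for small $\eta_0$ and large $m$,
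$$\int\pi\{R(\delta^o)-R(\delta)\}\le(4J\ln\vartheta+\alpha)/m_i . \tag{4.3}$$

*Part (i).* For fixed means, $U_1=S_1+\|X_1-\theta_1\|^2$ and $U_2=S_2+\|X_2-\theta_2\|^2$ are sufficient. By the Rao–Blackwell theorem, (4.3) applies to $\delta$, with $N_1=m_1+p$ and $N_2=m_2+q$.

With $N$ degrees of freedom, the risk of $\delta^o$ is $1-cN/(N+2)$ under squared error loss. Under entropy loss it is $\ln(N/2)-\Psi(N/2)-E\ln\zeta$, where $\Psi$ is the digamma function. As $\Psi'(x)\le x^{-1}+x^{-2}$, in both cases
$$R(\delta_{0i})-R(\delta^o)\le2(1/m_i-1/N). \tag{4.4}$$
Here this is at most $C/m_i^2$, while $\int\pi\le Cm_ir^2$. Since $RD\ge0$, part (i) follows.

*Part (ii).* Give $(\theta_1,\theta_2)$ the prior $N(0,nI)$. Given $\tau$, the vector $(X_1,X_2)$ is then independent of $(S_1,S_2)$. Its density is at least $\rho_n=\{1+\sigma_2^2/(n\tau)\}^{-(p+q)/2}$ times the $N(0,nI)$ density. Therefore
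$$\int\pi\sup_{\theta_1,\theta_2}R(\delta)\ge\inf_{\delta'}\int\pi\,E[\rho_nL(\delta'(S_1,S_2)/\sigma_i^2)].$$
The infimum is computed pointwise in $(S_1,S_2)$, by minimizing lower semicontinuous functions on the compact interval $[0,\infty]$. As $\rho_n\uparrow1$, these functions increase, so their minima increase to the minimum of the limit. By monotone convergence, the right side tends to the Bayes risk based on $(S_1,S_2)$. Now use (4.3) with $U=(S_1,S_2)$ and $\delta^o=\delta_{0i}$.

*Part (iii).* When $\ell$ is also fixed, $U_i+e^{\varepsilon\ell}U_j$ is sufficient, with $U_1,U_2$ as in part (i). It has $N=m_1+m_2+p+q$ degrees of freedom. Use Lemma 4.2 with this single observation, $\pi=\chi(\eta z)$ and $\eta=1/(m_is)$. As above, $\pi_1\ge\pi/C$ and $|\Delta|\le C\eta\pi$, so the bound of the lemma is at most $C\eta$. The right side of (4.4) is at most $C\eta^2$, and $\int\pi\le C/\eta$. Thus $\int\pi\,RD\le C\eta$. Since $\pi\ge1/2$ on $[-K,K]$, part (iii) follows. ∎

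Call a continuous function $\gamma\ge0$ on $\mathbb R\times(0,\infty)$ *attainable* if some sequence of improved estimators satisfies
$$\liminf m_i\,\underline{RD}\ge\gamma(z,\ell)\quad\text{at every }(z,\ell).$$
These estimators may be arbitrary functions of $(X_1,S_1,X_2,S_2)$. Our main result is the following.

**Theorem 4.4.** *Under either loss, and for $i=1,2$:*

*(i) Every attainable $\gamma$ satisfies (1.1).*

*(ii) With (T1), both $\delta_i^*$ and $\hat\delta_i$ attain $\gamma=4\kappa(z)/\ell$, for which (1.1) is an equality at every $\ell$.*

*(iii) Suppose that*
$$E[\zeta^{\beta+\mathrm iy}(\zeta-1)]\ne0\quad\text{for all real }y\ne0, \tag{4.5}$$
*where $\mathrm i=\sqrt{-1}$. Then a compactly supported $\gamma$ is attainable if and only if it satisfies (1.1).*

**Proof:** Lemma 4.3(ii) and Fatou's lemma give $\int_{-K}^K\int_r^{\vartheta r}\gamma\le4J\ln\vartheta$. Divide by $(\vartheta-1)r$, let $\vartheta\downarrow1$, and then let $K\to\infty$. This proves (i). Part (ii) follows from Lemma 4.1 and (4.2). It remains to prove sufficiency in (iii).

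*Step 1: approximation.* For $\xi\in C_c^1(\mathbb R)$ we have $\mathcal K\xi=k_0*\xi'$, where
$$k_0(x)=E[\zeta L'(\zeta);\ln\zeta>-x]\ge0.$$
The Fourier transform of $k_0$ is $J$ at zero and $E[\zeta L'(\zeta)\zeta^{\mathrm iy}]/(\mathrm iy)$ elsewhere. By (4.5) it has no zeros. Wiener's theorem (1932) then says that the functions $k_0*\psi$, with $\psi\in L^1$, are dense in $L^1$. We may take $\psi\in C_c$. When the function to be approximated has integral zero, we may also take $\int\psi=0$.

Put $\|G\|_*=\sum_{n\in\mathbb Z}\sup_{[n,n+1]}|G|$. A continuous $G$ with $\|G\|_*<\infty$ is approximated in this norm by its mollifications $G*\varphi$. Also
$$\|(k_0*\psi-G)*\varphi\|_*\le2\|k_0*\psi-G\|_1\|\varphi\|_* .$$
Taking $\xi'=\psi*\varphi$, we see that any such $G$ with $\int G=0$ is a $\|\cdot\|_*$-limit of functions $\mathcal K\xi$ with $\xi\in C_c^1$.

Let $\bar\gamma=\ell\gamma/4$, extended by zero to $\ell\le0$, and put
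$$\gamma_0(z,\ell)=\bar\gamma(z,\ell)-\frac{\kappa(z)}J\int\bar\gamma(x,\ell)\,dx .$$
Then $\int\gamma_0\,dz=0$, and (1.1) gives $\kappa+\gamma_0\ge\bar\gamma$. Also $\|\kappa\|_*<\infty$, because $\kappa=k_0*w_*'$.

Fix $0<\alpha<1/4$, and let $\kappa_0=\min_{[0,1]}\kappa$. Approximate $\gamma_0(\cdot,\ell)$ at finitely many values of $\ell$, and join the approximations by a partition of unity. This gives $\xi\in C_c(\mathbb R^2)$ such that
$$\sum_n e_n\le\alpha\kappa_0,\qquad\text{where } e_n=\sup_{z\in[n,n+1],\ \ell\in\mathbb R}|\mathcal K\xi-\gamma_0|$$
and $\mathcal K$ acts on $z$. The function $w^\#=\kappa_0^{-1}\sum_ne_nw_*(\cdot-n)$ is nondecreasing, is at most $\alpha$, and satisfies $\mathcal Kw^\#\ge|\mathcal K\xi-\gamma_0|$. Therefore $w=(1-2\alpha)w_*+2w^\#$ is nondecreasing with values in $[0,1]$, and
$$(1-\alpha)\mathcal Kw+(1-4\alpha)\mathcal K\xi\ge\alpha\kappa+(1-4\alpha)\bar\gamma . \tag{4.6}$$

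*Step 2: the estimator.* Form $\delta_i^*$ in (2.11) with this $w$ and $T=1$, and put
$$\delta=\delta_i^*-(1-4\alpha)\,\xi(Z,Y)\,g(Y)\,\delta_{0i}.$$
For large $m$, this estimator is positive and $g\le g_0\le\alpha$. Write $Z=z'+\ln\zeta$, where $z'=z+\ln(V_j/m_j)$. Since $u\ge(1+\beta)(1-\alpha)g$, Corollaries 2.6 and 3.3 give
$$RD(\delta_i^*)\ge(1-\alpha)E[W^{\beta+1}g(Y)\mathcal Kw(z')].$$

Choose $K$ so that $\xi(z,\cdot)=0$ for $|z|>K$. By Taylor's formula, the loss of $\delta_i^*$ minus that of $\delta$ is
$$(1-4\alpha)\,\xi(Z,Y)g(Y)W^{\beta+1}\zeta L'(\zeta),$$
with an error of absolute value at most
$$C\,1\{|Z|\le K\}(\zeta^\beta+\zeta^{\beta+1})\,W^\beta g(Y)\,(|W-1|+g_0).$$

We claim that $E[\zeta^\beta+\zeta^{\beta+1};|x+\ln\zeta|\le K]\le C\kappa(x)$ for all $x$. For $|x|\le K+1$, this holds because $\kappa$ is positive and continuous. For other $x$, the event forces $|\zeta-1|\ge(1+\zeta)/C$ and $|w_*(x+\ln\zeta)-w_*(x)|\ge1/C$, so the claim follows from (4.2).

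Integrating over $\tau$ and using (4.6), we obtain at every parameter point
$$\begin{aligned}RD(\delta)\ge{}&(1-4\alpha)E[W^{\beta+1}g(Y)\bar\gamma(z',Y)]\\&+b\,\tilde E\big[\kappa(z')g(Y)\{\alpha W-C(|W-1|+g_0)\}\big].\end{aligned} \tag{4.7}$$

*Step 3: exact domination.* Condition on $V_j$. This fixes $z'$ and gives $Y=x+\varepsilon\ln W$ for a fixed $x$. As $g(x)\asymp1/\{a(s+\max(x,0))\}$, both $g(Y)/g(x)$ and its reciprocal are at most $C(1+|\ln W|/s)$. Also $\tilde E\ln^2W=O(1/a)=O(s^2)$ and $\tilde E(W-1)^2=1/a$. Hence, uniformly in $x$,
$$\tilde E[Wg(Y)\mid V_j]\ge g(x)/C,\qquad \tilde E[g(Y)(|W-1|+g_0)\mid V_j]=o(1)\,g(x).$$

For large $m$, the second line of (4.7) is therefore nonnegative at all parameter points, and $\delta$ is improved. At fixed $(z,\ell)$ with $\ell>0$, Fatou's lemma gives
$$\liminf m_iE[W^{\beta+1}g(Y)\bar\gamma(z',Y)]\ge4\bar\gamma(z,\ell)/\ell=\gamma(z,\ell).$$
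This expectation does not involve $\alpha$. Letting $\alpha\to0$ slowly with $m$ completes the proof. ∎

The next theorem compares estimators at given values of the means, and so covers the scale equivariant choice (T2). Fix $H>0$, and put
$$I_K(\delta)=\int_{-K}^K\int_0^HRD(\delta)\,d\ell\,dz .$$

**Theorem 4.5.** *Let $1\le K\le\sqrt m$. Under either loss, and for $i=1,2$:*

*(i) $I_K(\delta)\le(2J+o(1))\ln m/m_i$, uniformly over improved $\delta$ and over $\theta_1,\theta_2$.*

*(ii) For fixed $K$, and with (T1) or (T2), both $\delta_i^*$ and $\hat\delta_i$ satisfy*
$$\liminf\frac{m_i}{\ln m}I_K\ge2\int_{-K}^K\kappa(z-\ln T_\infty)\,dz>0 .$$
*If $K\to\infty$, they satisfy $I_K\sim2J\ln m/m_i$.*

*(iii) Every improved estimator $\phi(S_2/S_1)S_i$ satisfies $I_K\le CK\sqrt m/m_i^2$.*

**Proof:** Use Lemma 4.3 with $\vartheta=2$. Cover $[0,H]$ by the intervals $[r,2r]$ with $r=2^{-n}H\ge s/\eta_0$, $n\ge1$, together with one interval of length $O(s)$ at the origin.

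There are $\ln m/(2\ln2)+O(1)$ dyadic intervals, and $\sum r^2\le H^2$. By Lemma 4.3(i), they contribute at most $\{(2J+\alpha)\ln m+C\}/m_i$. By Lemma 4.3(iii), the last interval contributes $O(1/m_i)$. Since $\alpha$ is arbitrary, (i) follows.

By a subsequence argument, Lemma 4.1 holds uniformly for bounded $z$ and $s\ln m\le\ell\le H$. On this range $\int d\ell/\ell\sim\frac12\ln m$, and $RD\ge0$ elsewhere. This proves the first assertion of (ii). The second follows from (4.2) and (i).

In (iii), $RD$ does not depend on $z$. Taking the largest permitted $K$ in Lemma 4.3(i) and (iii) gives
$$\int_r^{2r}RD\,d\ell\le \frac{C}{m_i^2r},\qquad RD\le\frac C{(m_is)^2}.$$
Summing over the same cover yields $\int_0^HRD\,d\ell\le C/(m_i^2s)$. ∎

**Remark 4.1.** The estimators in Corollary 2.6 of Bajpai and Patra involve $X_1$, so part (iii) does not cover them. Their multipliers satisfy
$$0\le1-h\le\frac{p/2+a_2|Y|}{a_1+a_2}\,1\{Y\le0\}.$$
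By (2.2), $RD\le2E[(\zeta W)^{\beta+1}(1-h)]$. Integrate over $\ell$ and use $E[W^{\beta+1}(Y-\ell)^2]=O(s^2)$. This gives $I_K=O(K/m_1)$, so for fixed $K$ they also miss the optimal order.

## 5 Application to the multivariate $t$ distribution

Let $\tau\sim\chi^2_\nu/\nu$ with $\nu>2+2\beta$. Samples of sizes $n_1,n_2$ give $m_1=p(n_1-1)$ and $m_2=q(n_2-1)$. The choice (T2) becomes $T=\|\bar X_1\|^2+\|\bar X_2\|^2$.

From $E\tau^{-y}=(\nu/2)^y\,\Gamma(\nu/2-y)/\Gamma(\nu/2)$, condition (4.1) holds, and
$$\tau_0=\frac{\nu-2-2\beta}{\nu},\qquad E[\zeta^{\beta+y}(\zeta-1)]=\frac{y\,E\zeta^{\beta+y}}{\nu/2-\beta-1-y}$$
for $\operatorname{Re}y<\nu/2-\beta-1$. The gamma function has no zeros, so (4.5) holds. Differentiating at $y=0$ gives $J=2(1+\beta)/(\nu-2)$. Theorems 4.4 and 4.5 now give the following.

**Corollary 5.1.** *Let $i=1$ or $2$, and let $\gamma\ge0$ be continuous with compact support in $\mathbb R\times(0,\infty)$. Let $K\to\infty$ with $K\le\sqrt m$.*

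*(i) Under squared error loss, with $\nu>4$, $\gamma$ is attainable if and only if*
$$\int\gamma(z,\ell)\,dz\le\frac{16}{(\nu-2)\ell}\quad\text{for all }\ell>0 .$$
*The supremum of $I_K$ over improved estimators is asymptotic to $8\ln m/\{(\nu-2)m_i\}$.*

*(ii) Under entropy loss, with $\nu>2$, the same statements hold with 16 and 8 replaced by 8 and 4.*

*In both cases, $\delta_i^*$ and $\hat\delta_i$ attain the supremum asymptotically.*

## 6 Conclusions

For both variances and both losses, we have dominated the truncated estimators of Bajpai and Patra and enlarged their class of improved estimators. These results hold for all sample sizes and mixing distributions. For non-degenerate mixing satisfying (4.1), the total guaranteed improvement at variance ratio $e^\ell$ is asymptotically at most $4J/(m_i\ell)$, and this bound is attained. Under (4.5), any compactly supported allocation of that total over the overall scale is attainable.

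The optimality is asymptotic, and we do not claim admissibility at a fixed sample size. The constants in $\hat\delta_i$ are very conservative, so the closed-form estimator $\delta_i^*$ is the more practical of the two.
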